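# Independent mechanism analysis, identifiable for every analytic mixing?

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent mechanism analysis (IMA) constrains nonlinear ICA by requiring the Jacobian of the mixing to have orthogonal columns. Gresele et al. proved that this excludes two explicit families of spurious solutions. We give conditions on the sources under which it excludes every spurious solution that is real-analytic up to the boundary of the support, in every dimension $n\ge2$. For a conformal mixing, it suffices that each source density is not mirror symmetric at one of its endpoints. This covers all Gamma laws and all non-uniform Beta laws. For an arbitrary analytic IMA mixing, it suffices that the endpoints of the sources and the slopes of their densities there avoid an explicit null set. Neither result assumes that the mixing is generic, or that the competing solution is conformal or close to the true one.

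## 1 Introduction

A representation learnt without supervision can be read as a description of hidden causes only if the data determine it. In independent component analysis (ICA), the causes are independent sources observed through an unknown mixing. Linear mixtures determine the sources when at most one is Gaussian [3]. General nonlinear mixtures do not [4].

Gresele et al. [1] proposed to restrict the mixing by asking that different sources influence the observations in orthogonal directions. Their two main theorems show that a contrast measuring this property is positive on Darmois solutions and, for conformal mixings, on solutions obtained from rotated-Gaussian automorphisms. They left open whether it is positive on all spurious solutions. We look for an answer with the form of the linear theorem: the true mixing is arbitrary within its class, and the conditions concern the sources.

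**Motivating example.** Suppose that independent exponential signals are mixed by a rotation. A learner who does not know that the mixing is linear fits a nonlinear model and reaches a perfect fit with zero IMA contrast. Has it separated the sources? Linear identifiability does not say, and neither does identifiability within conformal maps [2], because the learnt map need not belong to either class. Our first theorem says that it has, provided the learnt map is analytic.

**Our approach.** We compare two solutions at a vertex of the support and show that their Taylor series must agree, up to the usual ambiguities. For conformal maps the linearised problem has many solutions at the vertex, whatever the densities. The proof therefore rests on a nonlinear obstruction.

**Contributions.**

- We prove that conformal mixtures of sources with an asymmetric endpoint are identifiable among all analytic IMA models (Thm. 4.4).
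- We prove that every analytic IMA mixing is identifiable in the same class, for almost every choice of endpoints and slopes (Thm. 4.6).
- We show that the asymmetry condition cannot be dropped from an argument at the vertex, and that some condition on the sources is needed in every dimension (§5).

## 2 Background and preliminaries

### 2.1 Nonlinear ICA

A model is a pair $(f,p)$ generating observations by
$$\mathbf x=f(s),\qquad p(s)=\prod_{i=1}^n p_i(s_i),\qquad n\ge2 .$$
The support $S$ of $p$ is a product of closed intervals, bounded or not. A model $(g,q)$ is a *solution* if $g_*q=f_*p$. We write $(g,q)\sim_{\rm BSS}(f,p)$ if $g^{-1}\circ f$ is, on $S$, a permutation composed with an element-wise map. All other solutions are *spurious*.

**Definition 2.1 (Analytic model).** A model $(f,p)$ is *analytic* if $f$ is real-analytic with invertible Jacobian on a neighbourhood of $S$ and maps $S$ homeomorphically onto a closed set.

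The last requirement holds if $S$ is compact and $f$ is injective, or if $f$ is a diffeomorphism of $\mathbb R^n$. The definition asks for no regularity of the density.

### 2.2 Independent mechanism analysis

Write $H_i=\|\partial_if\|$. The IMA contrast [1] is
$$C_{\rm IMA}(f,p)=\mathbb E_{s\sim p}\Big[\sum_i\log H_i(s)-\log|\det J_f(s)|\Big].$$
It is nonnegative, and it vanishes exactly when the columns of $J_f$ are orthogonal on $S$. We call a map with orthogonal Jacobian columns an *IMA map*. It is *conformal* if moreover $H_1=\dots=H_n$.

## 3 Existing results do not compare a given mixing with all IMA solutions

Buchholz et al. [2], extending a planar result of [4], prove identifiability when both models are conformal. For general IMA maps they exclude deformations of the true solution that leave it unchanged near the boundary. They also give spurious solutions for rotation-invariant data, and conjecture that typical IMA models are identifiable.

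Simon et al. [5] work, as we do, with maps that are analytic up to the boundary. Their identifiability results use a further assumption on every pair of models: if all pure derivatives of the relative rotation of the two frames vanish at a point, then so do all mixed derivatives. At a vertex the pure derivatives always vanish (see Lemma A.1), so this assumption supplies the step that we have to prove. Prop. 5.3 shows that it does not follow from orthogonality and independence.

Manring and Huang [6] identify analytic mixings without orthogonality when the source densities have interior kinks. They note that analyticity alone does not suffice for Gamma or Beta sources.

## 4 Identifiability from a vertex

All proofs are in the appendix.

### 4.1 Intuition

Two solutions define two orthogonal coordinate systems on the same region, and both have its facets as coordinate surfaces. For two sources, the angle between the systems solves a nonlinear wave equation and vanishes on the boundary. Such Dirichlet problems can have nonzero solutions [8], but regular solutions must satisfy compatibility conditions at a corner (compare [9]).

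Here the leading term of the angle is odd in each source. If both densities are asymmetric, the nonlinearity produces a term that is even in each source. We show that all its coefficients have the same sign, and that the wave operator cannot cancel such a term. For more sources, asymmetry also decouples the two-dimensional faces at the vertex, which reduces the problem to the planar one.

### 4.2 Definitions

**Definition 4.1 (Regular and asymmetric endpoints).** A finite endpoint $v_i$ of the support of $p_i$ is *regular* if, at small distance $t>0$ from $v_i$ inside the support, the density equals
$$t^{\kappa_i}e^{\alpha_i(t)},\qquad \kappa_i>-1,\quad \alpha_i\text{ analytic near }0 .$$
A regular endpoint is *asymmetric* if $\alpha_i$ is not an even function. Its *slope* is $\sigma_i=2\alpha_i'(0)/(2+\kappa_i)$.

**Definition 4.2 (Discriminant).** Let $f$ be an analytic IMA map with invertible Jacobian on a connected open set $\Omega$, and put $\nu_{ij}=\log(H_i/H_j)$. Each pair $i\ne j$ has one of three types.

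| Type | Condition on $\Omega$ | $\Delta_{ij}(v,\sigma)$ |
|---|---|---|
| A | $\partial_k\nu_{ij}\not\equiv0$ for some $k\notin\{i,j\}$ | $\sum_{k\notin\{i,j\}}(\partial_k\nu_{ij}(v))^2$ |
| B | not A, and $\partial_i\partial_j\nu_{ij}\not\equiv0$ | $\partial_i\partial_j\nu_{ij}(v)$ |
| C | neither A nor B | $(\sigma_i-\partial_i\nu_{ij}(v))(\sigma_j-\partial_j\nu_{ji}(v))$ |

The *discriminant* of $f$ is the function $\Delta_f=\prod_{i<j}\Delta_{ij}$ on $\Omega\times\mathbb R^n$.

**Remark 4.3.** Each factor is analytic and not identically zero. Hence, for every $f$, the zero set of $\Delta_f$ is relatively closed, nowhere dense and Lebesgue null.

### 4.3 Main results

The first theorem concerns conformal mixings, the class for which [1] excludes rotated-Gaussian automorphisms.

**Theorem 4.4.** *Let $(f,p)$ be an analytic model with $f$ conformal. Suppose that every source has an asymmetric endpoint. Then every analytic solution $(g,q)$ with $C_{\rm IMA}(g,q)=0$ satisfies $(g,q)\sim_{\rm BSS}(f,p)$.*

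Equivalently, every spurious analytic solution has positive contrast. The asymmetry may first appear at any order of the Taylor series.

**Corollary 4.5.** *Thm. 4.4 applies if each source has one of the following laws:*

1. *a Gamma or Pareto law;*
2. *a Beta law other than the uniform one;*
3. *a Gaussian law truncated to a bounded interval;*
4. *a positive analytic density on a compact interval that does not extend to a periodic analytic function on $\mathbb R$.*

The second theorem removes conformality. We state it for lower endpoints; upper endpoints are handled by reflecting sources.

**Theorem 4.6.** *Let $f$ be any map as in Defn. 4.2, and let $(f,p)$ be an analytic model with $S\subset\Omega$. Suppose that the sources have regular lower endpoints $v=(v_1,\dots,v_n)$ with slopes $\sigma$, and that $\Delta_f(v,\sigma)\ne0$. Then every analytic solution $(g,q)$ with $C_{\rm IMA}(g,q)=0$ satisfies $(g,q)\sim_{\rm BSS}(f,p)$.*

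By Remark 4.3, this proves an analytic form of the conjecture of [2] for sources with regular endpoints. Only the sources, including the position of their support, have to be typical.

## 5 Examples and counterexamples

**Example 5.1.** For polar coordinates $(r,\theta)$ on an annular sector, $H=(1,r)$. The only pair has type C, and the condition of Thm. 4.6 reads $\sigma_r\ne-1/v_r$ and $\sigma_\theta\ne0$. For spherical coordinates $(r,\theta,\phi)$, we have $H=(1,r,r\sin\theta)$. One pair has type A and two have type C. The condition reads
$$v_\theta\ne\pi/2,\qquad \sigma_r\ne-1/v_r,\qquad \sigma_\theta\notin\{0,-\cot v_\theta\},\qquad \sigma_\phi\ne0 .$$

A single symmetric source destroys uniqueness near the vertex.

**Proposition 5.2.** *Let $f$ be conformal, and consider a vertex of regular endpoints with all $\kappa_i=0$ and $\alpha_1$ even. Near its image there is a second analytic orthogonal coordinate system, not element-wise related to the true one, in which the support is an orthant and the density factorises.*

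Analyticity and orthogonality also do not suffice globally.

**Proposition 5.3.** *For every $n\ge2$ there are analytic IMA diffeomorphisms $f_\pm$ of $\mathbb R^n$ such that, for $p$ uniform on $[0,\pi]^n$, we have $(f_+)_*p=(f_-)_*p$ and $(f_+,p)\not\sim_{\rm BSS}(f_-,p)$.*

## 6 Discussion

**Regularity of the solutions.** Competing mixings must be analytic up to the boundary. Darmois solutions and rotated-Gaussian automorphisms can be singular there, and the theorems of [1] are then still needed to exclude them. We do not know whether Thm. 4.4 holds for all smooth competitors.

**Assumptions on the sources.** Sources supported on the whole line are not covered, and neither are conformal mixtures of uniform sources. Prop. 5.2 is local, so it does not show that these models are unidentifiable.

**More observations than sources.** The proofs use only $J_f^\top J_f$ and the transition map $g^{-1}\circ f$. Both theorems therefore hold for analytic embeddings into $\mathbb R^m$, $m>n$, with orthogonal Jacobian columns, the setting of [7].

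**Conclusion.** Among analytic models, no IMA mixing has to be excluded in advance. For each one, explicit conditions on the sources make zero contrast equivalent to source separation.

# Appendix

## Overview

- Appendix A reduces both theorems to the two-dimensional faces at a vertex.
- Appendix B decouples these faces.
- Appendix C solves the problem on one face.
- Appendix D completes the proofs of §4 and §5.

The idea of treating IMA identifiability as a rigidity problem for differential equations is due to [2].

In Appendices A–C we assume the hypotheses of Thm. 4.4 or of Thm. 4.6. Under Thm. 4.4, all $\nu_{ij}$ vanish and all pairs have type C. We translate and reflect the sources so that the chosen endpoints are $0$ and $S$ is locally the positive orthant. We fix an analytic solution $(g,q)$ with zero contrast and put $u=g^{-1}\circ f$. Unless stated otherwise, functions are analytic germs at $0$. The letters $x,y,z$ stand for $s_1,s_2,s_3$.

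## A Reduction to two-dimensional faces

**Lemma A.1.** *After permuting the components of $u$ and reparametrising each of them, $u_i/s_i$ is analytic and positive, and*
$$\sum_m H_m^{-2}\,\partial_mu_i\,\partial_mu_j=0\qquad(i\ne j),\tag{1}$$
$$\partial_ku_i=0\ \text{ on }\{s_k=0\}\qquad(i\ne k),\tag{2}$$
$$\det J_u\,\prod_i(u_i/s_i)^{\kappa_i}=\exp\sum_i\alpha_i(s_i).\tag{3}$$

*Proof.* Both models map their supports homeomorphically onto the support of the data. Thus $u$ is a homeomorphism between two boxes, and near each point it is the restriction of an analytic diffeomorphism. In particular it maps tangent cones onto tangent cones.

It follows that $u(0)$ is a vertex. After translating, reflecting and permuting, $u(0)=0$ and $J_u(0)$ is positive diagonal. Interior points of facets go to interior points of facets. By connectedness, each facet near $0$ goes into a single facet, and $J_u(0)$ shows that $\{s_i=0\}$ goes into $\{u_i=0\}$. So $u_i/s_i$ is analytic and positive.

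The matrix $J_u(J_f^\top J_f)^{-1}J_u^\top=(J_g^\top J_g)^{-1}\circ u$ is diagonal, which is (1). On $\{s_k=0\}$ the only nonzero derivative of $u_k$ is $\partial_ku_k$, so (1) gives (2).

By the change of variables formula, $q(u)$ equals $\prod_i u_i^{\kappa_i}$ times a positive analytic function, almost everywhere near $0$. Since $q$ factorises, so does this function. Replace $u_i$ by
$$\Big((1+\kappa_i)\int_0^{u_i}q_i\Big)^{1/(1+\kappa_i)} .$$
This change is analytic with positive derivative and preserves (1) and (2). It makes the density equal to $\prod_i u_i^{\kappa_i}$, which gives (3). ∎

Let $F_{ij}$ be the plane on which all coordinates other than $s_i,s_j$ vanish. Call the pair $(i,j)$ *aligned* if $\partial_iu_j=\partial_ju_i=0$ on $F_{ij}$. By (1) and (2), either equality implies the other.

The next two lemmas are versions of classical facts about orthogonal systems [10]: Dupin's theorem, and determination by data on the coordinate surfaces.

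**Lemma A.2.** *Pairs of type A are aligned.*

*Proof.* Choose $k\notin\{i,j\}$ with $\partial_k\nu_{ij}(0)\ne0$. Put $R_m=\partial_mu_i\,\partial_mu_j$. By (2), equation (1) and its $s_k$-derivative reduce on $F_{ij}$ to
$$H_i^{-2}R_i+H_j^{-2}R_j=0,\qquad \partial_k(H_i^{-2})R_i+\partial_k(H_j^{-2})R_j=0 .$$
The determinant of this system is a nonzero multiple of $\partial_k\nu_{ij}$. Hence $R_i=R_j=0$. Since $\partial_iu_i$ and $\partial_ju_j$ are positive, the pair is aligned. ∎

**Lemma A.3.** *If all pairs are aligned, then $u$ is element-wise near $0$.*

*Proof.* Reparametrise each $u_i$ so that it equals $s_i$ on the $i$-th axis. This preserves (1). By alignment, every monomial of $u_i-s_i$ contains $s_i$ and at least two other variables.

Suppose that $u-s\not\equiv0$. Let $X$ be its homogeneous part of lowest degree, and put $V_i=H_i(0)^2X_i$. The lowest-order part of (1) is $\partial_jV_i+\partial_iV_j=0$ for $i\ne j$. For distinct $i,j,k$,
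$$\partial_j\partial_kV_i=-\partial_i\partial_kV_j=\partial_i\partial_jV_k=-\partial_j\partial_kV_i .$$
So $V_i$ has no monomial containing two variables other than $s_i$. Hence $X=0$, a contradiction. ∎

## B Decoupling of the faces

**Proposition B.1.** *Suppose that $(i,j)$ has type B or C and is not aligned. Then $\partial_ku_k$ is constant on $F_{ij}$ for every $k\notin\{i,j\}$.*

We take $(i,j,k)=(1,2,3)$ and begin with two lemmas. A function is *even modulo $z^M$* if its expansion in $z$ has no odd power below $z^M$. We define *odd modulo $z^M$* in the same way.

Let $N$ be an odd number such that $\alpha_3$ and all $\nu_{3m}$ are even modulo $z^N$. The choice $N=1$ is always allowed. Let $\gamma$ be the coefficient of $z^N$ in $\alpha_3$, and put
$$d=\frac{\gamma}{N+1+\kappa_3},\qquad u_3=zW,\qquad W=\sum_rW_rz^r .$$

**Lemma B.2.** *The function $W$ is even modulo $z^N$, and $W_N=d\,W_0$. For $l\ne3$, the function $u_l$ is even modulo $z^{N+2}$.*

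*Proof.* Equation (1) for the pair $(l,3)$ says
$$\partial_zu_l=-Yu_l,\qquad Y=z\sum_{m\ne3}e^{2\nu_{3m}}\frac{\partial_mW}{W+z\partial_zW}\,\partial_m.\tag{4}$$
Suppose that $W$ is even modulo $z^M$ for some odd $M\le N$. This holds for $M=1$. Then $Y$ is odd modulo $z^{M+1}$.

If $z^r$ is the lowest odd power in $u_l$, then $Yu_l$ contains the even power $z^{r-1}$. Even powers in $Yu_l$ have order at least $\min(M+1,r+1)$, so $r\ge M+2$. Thus $u_l$ is even modulo $z^{M+2}$.

Now $\det J_u$ equals $(W+z\partial_zW)\det(\partial_mu_l)_{l,m\ne3}$ plus terms containing a factor $\partial_mu_3\,\partial_zu_l$ with $l,m\ne3$. Those terms are $O(z^2)$ and even modulo $z^{M+2}$. So the coefficient of $z^M$ in the logarithm of the left side of (3) is $(M+1+\kappa_3)W_M/W_0$.

If $M<N$, this gives $W_M=0$, and we repeat the argument with $M+2$. If $M=N$, it gives $W_N=d\,W_0$. ∎

From now on set $s_4=\dots=s_n=0$. By (2), only the terms $m\le3$ remain in (1) for pairs in $\{1,2,3\}$. Since $(1,2)$ is not of type A, $h=e^{-2\nu_{12}}$ does not depend on $z$. Gradients, inner products and Hessians below refer to the metric $dx^2+h\,dy^2$. Write
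$$L=\nu_{31}=\sum_rL_r(x,y)z^r,\qquad U_a=u_a|_{z=0}\ \ (a=1,2),\qquad \omega=\log W_0,$$
$$\eta=-\frac{\partial_xU_2}{\partial_yU_2},\qquad X_1=\partial_x+\eta\,\partial_y,\qquad X_2=\partial_y-h\eta\,\partial_x .$$
The field $X_a$ is a nonvanishing multiple of $\nabla U_a$. The pair $(1,2)$ is aligned exactly when $\eta\equiv0$. By (2), both $\eta$ and $\partial_x\omega$ vanish on $\{x=0\}$.

**Lemma B.3.** *On $F_{12}$,*
$$\operatorname{Hess}\omega(X_1,X_2)+(X_1L_0)(X_2\omega)+(X_2L_0)(X_1\omega)=(X_1\omega)(X_2\omega),\tag{5}$$
$$(X_1L_N)(X_2\omega)+(X_2L_N)(X_1\omega)=N\big(L_N-(N+1)d\big)(X_1\omega)(X_2\omega).\tag{6}$$

*Proof.* By (1) and (4), $\langle\nabla u_1,\nabla u_2\rangle=-e^{-2L}(Yu_1)(Yu_2)$. Differentiating in $z$ gives
$$\langle\nabla Yu_1,\nabla u_2\rangle+\langle\nabla u_1,\nabla Yu_2\rangle=\partial_z\big(e^{-2L}(Yu_1)(Yu_2)\big).\tag{7}$$
Put $Y_0=e^{2L_0}\nabla\omega$, $Z_a=Y_0U_a$ and $b=2L_N-Nd$. By Lemma B.2, the odd part of $Yu_a$ is $zZ_a+O(z^3)$, and its even part is $z^{N+1}bZ_a+O(z^{N+3})$.

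The coefficient of $z$ in (7) is
$$\langle\nabla Z_1,\nabla U_2\rangle+\langle\nabla U_1,\nabla Z_2\rangle=2e^{-2L_0}Z_1Z_2.\tag{8}$$
Its left side equals
$$Y_0\langle\nabla U_1,\nabla U_2\rangle+\langle\nabla_{\nabla U_2}Y_0,\nabla U_1\rangle+\langle\nabla_{\nabla U_1}Y_0,\nabla U_2\rangle ,$$
where the first term vanishes. Substituting $Y_0=e^{2L_0}\nabla\omega$ gives (5).

The coefficient of $z^{N+1}$ in (7) is
$$\langle\nabla(bZ_1),\nabla U_2\rangle+\langle\nabla U_1,\nabla(bZ_2)\rangle=2(N+2)(b-L_N)e^{-2L_0}Z_1Z_2 .$$
Subtracting $b$ times (8) and using $\nabla b=2\nabla L_N$ gives (6). ∎

*Proof of Prop. B.1.* Assume that $\eta\not\equiv0$ and that $\omega$ is not constant. By Lemma A.2, if $(a,3)$ has type A, then $\omega$ is constant on the $s_a$-axis.

Suppose first that $(1,3)$ and $(2,3)$ both have type A. Then the lowest homogeneous part $\omega_*$ of $\omega-\omega(0)$ is divisible by $xy$. The lowest-order part of (5) is $\partial_x\partial_y\omega_*=0$, which is impossible.

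We may therefore assume that $(1,3)$ has type B or C, so that $L$ does not depend on $y$. Put $m=X_1\omega$ and note that $m(0)=0$. We claim that, possibly after exchanging the indices $1$ and $2$ while keeping this assumption,
$$X_2\omega=\theta\,\eta\,m\qquad\text{with $\theta$ analytic and }\theta(0)\ge0.\tag{9}$$

*Type B.* Take $N=1$, so that $(N+1)d=\sigma_3$. We have $\partial_xL_1(0)\ne0$, and (6) gives (9) with
$$\theta=\frac{h\,\partial_xL_1}{\partial_xL_1-(L_1-\sigma_3)m},\qquad\theta(0)=h(0)>0 .$$

*Type C.* Under Thm. 4.6, take $N=1$; then $L_1$ is a constant different from $\sigma_3$. Under Thm. 4.4, take $N$ to be the lowest odd order in $\alpha_3$; then $L=0$ and $d\ne0$. In both cases (6) gives $(X_1\omega)(X_2\omega)=0$, so one factor vanishes identically.

If $X_2\omega=0$, take $\theta=0$. Suppose that $X_1\omega=0$. Since $X_1$ is transverse to the $y$-axis and $\omega$ is not constant, $\omega$ is not constant on that axis. So $(2,3)$ is not of type A, and we exchange $1$ and $2$ and take $\theta=0$. This proves the claim.

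By (9), $m\not\equiv0$. We now compute modulo analytic multiples of $\eta m$. We have $\partial_x\omega\equiv m$ and $\partial_y\omega\equiv0$. Since $\nabla_{\partial_x}\partial_x=0$ and $\nabla_{\partial_x}\partial_y=(h_x/2h)\partial_y$, it follows that $(\nabla_{X_1}X_2)\omega\equiv-h\eta_xm$. Also, $X_2L_0$ is a multiple of $\eta$. Using $\operatorname{Hess}\omega(X_1,X_2)=X_1(X_2\omega)-(\nabla_{X_1}X_2)\omega$, equation (5) becomes
$$X_1(\theta\eta m)+h\,\eta_x\,m\equiv0.\tag{10}$$

Write $\eta=x^i\eta_0(y)+O(x^{i+1})$ and $m=x^jm_0(y)+O(x^{j+1})$, where $i\ge1$ and $\eta_0m_0\not\equiv0$. The coefficient of $x^{i+j-1}$ on the left of (10) is
$$\big((i+j)\,\theta(0,y)+i\,h(0,y)\big)\eta_0m_0\not\equiv0 .$$
But multiples of $\eta m$ are divisible by $x^{i+j}$. This is a contradiction. ∎

## C Rigidity on a single face

**Proposition C.1.** *Suppose that $(i,j)$ has type B or C, and that $\partial_ku_k$ is constant on $F_{ij}$ for all $k\notin\{i,j\}$. Then $(i,j)$ is aligned.*

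We take $(i,j)=(1,2)$, work on $F_{12}$, and write $\nu=\nu_{12}$ and $(U,V)=(u_1,u_2)$.

### C.1 An equation for the angle

Change coordinates by $d\tilde x=e^{\nu(x,0)}dx$ and $d\tilde y=e^{\nu(0,0)-\nu(0,y)}dy$, fixing $0$, and drop the tildes. Then $\nu$ vanishes on both axes and the exponents $\kappa_a$ are unchanged. A change $\tilde x(x)$ replaces the slope $\sigma$ by $(\sigma-\tilde x''/\tilde x')/\tilde x'$, evaluated at $0$. For conformal $f$ the change is the identity. So one of the following holds:

- **(B)** $\nu=\nu_*xy+{}$higher-order terms, with $\nu_*\ne0$;
- **(C)** $\nu=0$, and neither $\alpha_1$ nor $\alpha_2$ is even.

On the open quadrant, put
$$\varphi=\kappa_1\log x+\alpha_1(x)+\kappa_2\log y+\alpha_2(y),\qquad \hat U=U^{1+\kappa_1},\qquad\hat V=V^{1+\kappa_2}.$$
By (2), $J_u$ is block diagonal on $F_{12}$. By (3) and the hypothesis, $(\hat U,\hat V)$ has Jacobian determinant $e^\varphi$, after adding a constant to $\varphi$. Together with (1), this gives functions $\mu,\delta$ such that
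$$(e^{-\nu/2}\hat U_x,\ e^{\nu/2}\hat U_y)=e^{\varphi/2+\mu}(\cos\delta,\ \sin\delta),$$
$$(e^{-\nu/2}\hat V_x,\ e^{\nu/2}\hat V_y)=e^{\varphi/2-\mu}(-\sin\delta,\ \cos\delta).$$
The angle $\delta=\arctan(e^\nu U_y/U_x)$ is analytic at $0$ and vanishes on both axes. Put
$$a=\sin2\delta,\qquad c=1-\cos2\delta=1-\sqrt{1-a^2},$$
$$\mathcal A_1=\partial_x+\varphi_x,\qquad \mathcal A_2=\partial_y+\varphi_y,\qquad \mathcal D_1=\partial_x\mathcal A_1,\qquad\mathcal D_2=\partial_y\mathcal A_2 .$$
Solving $\hat U_{xy}=\hat U_{yx}$ and $\hat V_{xy}=\hat V_{yx}$ for the derivatives of $\mu$ gives
$$2\mu_y=\mathcal A_1(e^{-\nu}a)+c_y-(\varphi_y+\nu_y)(1-c),$$
$$2\mu_x=\mathcal A_2(e^{\nu}a)-c_x+(\varphi_x-\nu_x)(1-c).$$
Since $\mu_{xy}=\mu_{yx}$ and $\varphi_{xy}=0$,
$$\mathcal D_1(e^{-\nu}a)-\mathcal D_2(e^\nu a)+\mathcal N(c)=0,\qquad \mathcal N(c)=\mathcal A_1c_y+\mathcal A_2c_x+\nu_yc_x-\nu_xc_y.\tag{11}$$
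As $xy$ divides $a$ and $x^2y^2$ divides $c$, all terms are power series. We must show that $a=0$.

### C.2 Normal form of the linear part

We use a generalised Taylor basis in the manner of Delsarte [11]. Put $\lambda_j=(j+\kappa_1)(j-1)$ and $\lambda'_j=(j+\kappa_2)(j-1)$. These numbers are positive for $j\ge2$.

For $j\ge2$ we have $\mathcal D_1x^j=\lambda_jx^{j-2}+O(x^{j-1})$. Hence $\mathcal D_1$ is a bijection from $x^2\mathbb R[[x]]$ to $\mathbb R[[x]]$, and there are unique formal series $e_j=x^j+O(x^{j+1})$ with
$$e_0=1,\qquad\mathcal D_1e_1=0,\qquad\mathcal D_1e_j=\lambda_je_{j-2}\quad(j\ge2).$$
Define $\tilde e_j(y)$ from $\mathcal D_2$ in the same way. Let $T$ be the linear map on formal series sending $x^iy^j$ to $e_i\tilde e_j$. It is invertible, and $T^{\pm1}$ preserve lowest-order terms and divisibility by $xy$. On series divisible by $xy$,
$$(\mathcal D_1-\mathcal D_2)T=T\square,\qquad\square(x^iy^j)=\lambda_ix^{i-2}y^j-\lambda'_jx^iy^{j-2},$$
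where $\lambda_1=\lambda'_1=0$. A monomial is *odd-odd* if both exponents are odd, and *even-even* if both are even.

**Lemma C.2.** *Let $R$ be a homogeneous polynomial of degree $D$ that is divisible by $xy$.*

1. *If $\square R=0$ and $R\ne0$, then $D$ is even and $R$ is a multiple of $\zeta_D=\sum_{j\text{ odd}}b_jx^jy^{D-j}$, where all $b_j>0$.*
2. *The even-even part of $\square R$ cannot be a nonzero polynomial whose nonzero coefficients all have the same sign.*

*Proof.* The coefficient of $x^iy^j$ in $\square R$ is $\lambda_{i+2}R_{i+2,j}-\lambda'_{j+2}R_{i,j+2}$, and $R_{0,D}=R_{D,0}=0$.

If $\square R=0$, recursion from $R_{0,D}$ shows that all coefficients with $i$ even vanish. Recursion from $R_{D,0}$ does the same for $j$ even. Consecutive odd-odd coefficients have fixed positive ratios. This proves part 1.

For part 2, $D$ must be even. Suppose that the even-even coefficients of $\square R$ are nonnegative and not all zero. Then $R_{0,D},R_{2,D-2},\dots,R_{D,0}$ are nonnegative, and positive from some index on. This contradicts $R_{D,0}=0$. For the other sign, use $-R$. ∎

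Suppose now that $a\ne0$, and let $D\ge2$ be its order of vanishing. With $\hat a=T^{-1}a$, equation (11) reads
$$\square\hat a=T^{-1}\Big[\mathcal D_1\big((1-e^{-\nu})a\big)+\mathcal D_2\big((e^\nu-1)a\big)-\mathcal N(c)\Big].\tag{12}$$
The right side has order at least $\min(D,2D-2)=D$. By Lemma C.2, $D$ is even and the lowest part of $\hat a$ is $t\zeta_D$ with $t\ne0$.

### C.3 Case (B)

The term $\mathcal N(c)$ contributes to degree $D$ in (12) only if $D=2$, and that contribution is odd-odd. So the even-even part of degree $D$ on the right is
$$t\nu_*\sum_{j\text{ odd}}b_j\big(\lambda_{j+1}x^{j-1}y^{D-j+1}+\lambda'_{D-j+1}x^{j+1}y^{D-j-1}\big).$$
Its coefficients have one sign, contradicting Lemma C.2.

### C.4 Case (C)

We first prove the inequality that will fix the sign of the nonlinear term.

**Lemma C.3.** *Let $k\ge1$ and $\kappa>-1$. For odd $j\ge1$, define $\pi_j$ by*
$$(j+k+\kappa)(j+k-1)\,\pi_j=k(j+k-1)+(j+\kappa)(j-1)\,\pi_{j-2},\tag{13}$$
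*where the last term is absent for $j=1$. For odd $j,j'\ge1$ and $J=j+j'$, the numbers*
$$P=(J+k)(\pi_j+\pi_{j'})-J\pi_{J-1},$$
$$P^*=(J+k+\kappa)(\pi_j+\pi_{j'})-k-(J+\kappa)\pi_{J-1}$$
*are positive.*

*Proof.* By (13), $\pi_j$ is the average of $1$, $0$ and $\pi_{j-2}$ with weights $k(j+k-1)$, $k(j+\kappa)$ and $(j+\kappa)(j-1)$. Hence $0<\pi_j<1$.

If $\kappa\le k-1$, the first weight is at least the second, so $\pi_j\ge\frac12$ by induction. Then $P>k$ and $P^*\ge(J+\kappa)(1-\pi_{J-1})>0$.

If $\kappa>k-1$, put
$$C_j=k+2+k\,\frac{j+k+1}{j+2+\kappa},\qquad r_j=\frac{\pi_j}{C_j+j-1}=\frac{(j+2+\kappa)\,\pi_j}{(j+k+1)(j+2+k+\kappa)} .$$
Then (13) becomes
$$\pi_j=\frac{k}{j+k+\kappa}+(j-1)\,r_{j-2}.\tag{14}$$
Thus $r_j$ is the average of $r_{j-2}$ and $\tau_j=k/((j+k+\kappa)C_j)$ with weights $j-1$ and $C_j$. Since $k+1<2+\kappa$, the sequence $C_j$ increases, so $\tau_j$ decreases. Starting from $r_1=\tau_1$, induction gives $\tau_j\le r_j\le r_{j-2}$.

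Apply (14) to $j$, $j'$ and $J-1$, and use $j,j'\le J-1$:
$$\pi_j+\pi_{j'}\ \ge\ \frac{2k}{J-1+k+\kappa}+(J-2)\,r_{J-3}\ =\ \pi_{J-1}+\frac{k}{J-1+k+\kappa}.$$
The term with $r_{J-3}$ is absent when $J=2$. This gives $P>0$ and $P^*>k\pi_{J-1}>0$. ∎

Let $\gamma_1x^k$ and $\gamma_2y^l$ be the lowest odd terms of $\alpha_1$ and $\alpha_2$. Equation (12) is now
$$\square\hat a=-T^{-1}\mathcal N(c).\tag{15}$$

**Step 1: weights.** Give $x^iy^j$ the weight $i+j$, reduced by $k$ if $i$ is even and by $l$ if $j$ is even. Let $\mathcal O_w$ be the space of series whose monomials all have weight at least $w$. Three rules hold.

1. The maps $T^{\pm1}$ preserve $\mathcal O_w$. Indeed, $\alpha_1$ is even modulo $x^k$, so by induction $e_j$ has the parity of $j$ modulo $x^{j+k}$. The same holds in $y$.
2. Lower bounds on weights add in a product of an odd number of series. Indeed, an even exponent in such a product requires an even exponent in a factor.
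3. If $F\in\mathcal O_w$ and $G\in\mathcal O_{w'}$ are divisible by $xy$, then $\mathcal N(FG)\in\mathcal O_{w+w'-2}$. Indeed, an even exponent of $x$ in $\mathcal N(FG)$ requires an even exponent in $F$, in $G$ or in $\alpha_1'$. An even term of $\alpha_1'$ raises the degree by at least $k-1$, whereas $\partial_x$ and $\kappa_1/x$ lower it by one. The same holds in $y$.

**Step 2: $\hat a\in t\zeta_D+\mathcal O_{D+1}$.** Otherwise $\hat a$ has a monomial that is not odd-odd and has weight at most $D$. Choose one of least degree $r$. All terms of $\hat a$ of degree below $r$ then lie in $\mathcal O_D$.

Since $c$ is a series in $a^2$ without constant term, the part of degree $r-2$ on the right of (15) depends only on those terms. By Step 1, it lies in $\mathcal O_{2D-2}$.

On the other hand, $\square$ preserves the parities of the exponents. By Lemma C.2 it is injective on each parity class other than odd-odd. So $\square\hat a$ has a monomial of degree $r-2$ and weight at most $D-2$, a contradiction.

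**Step 3: the obstruction.** By Steps 1 and 2,
$$T^{-1}\mathcal N(c)\in\tfrac{t^2}{2}\,T^{-1}\mathcal N\big((T\zeta_D)^2\big)+\mathcal O_{2D-1}.$$
Even-even monomials of degree $2D-2+k+l$ have weight $2D-2$, so they come only from the first term. With $E=e_je_{j'}$ and $\tilde E=\tilde e_{D-j}\tilde e_{D-j'}$,
$$\mathcal N\big((T\zeta_D)^2\big)=\sum_{j,j'\text{ odd}}b_jb_{j'}\big[(\mathcal A_1E)(\partial_y\tilde E)+(\partial_xE)(\mathcal A_2\tilde E)\big].$$

For odd $j$, write the even part of $e_j$ as $-\gamma_1\pi_jx^{j+k}+\cdots$. Comparing coefficients of $x^{j+k-2}$ in the definition of $e_j$ gives (13) with $\kappa=\kappa_1$. With $J=j+j'$, the leading terms are as follows.

| Series | Odd part | Even part |
|---|---|---|
| $\partial_xE$ | $Jx^{J-1}$ | $-\gamma_1(J+k)(\pi_j+\pi_{j'})\,x^{J+k-1}$ |
| $\mathcal A_1E$ | $(J+\kappa_1)x^{J-1}$ | $-\gamma_1\big[(J+k+\kappa_1)(\pi_j+\pi_{j'})-k\big]x^{J+k-1}$ |
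| $T^{-1}x^{J-1}$ | $x^{J-1}$ | $\gamma_1\pi_{J-1}\,x^{J+k-1}$ |

Therefore the even parts of $T^{-1}\partial_xE$ and $T^{-1}\mathcal A_1E$ begin with $-\gamma_1Px^{J+k-1}$ and $-\gamma_1P^*x^{J+k-1}$. Let $Q,Q^*$ be the corresponding numbers for $l$, $\kappa_2$ and the indices $D-j,D-j'$. The even-even part of $T^{-1}\mathcal N(c)$ of degree $2D-2+k+l$ is then
$$\frac{t^2\gamma_1\gamma_2}{2}\sum_{j,j'\text{ odd}}b_jb_{j'}\,(P^*Q+PQ^*)\,x^{J+k-1}y^{2D-J+l-1}.$$
By Lemma C.3, this polynomial is nonzero and its coefficients have one sign. Together with (15), this contradicts Lemma C.2.

Thus $a=0$ in both cases. Hence $U_y=0$, which proves Prop. C.1. ∎

## D Proofs of the main statements

### D.1 Proof of Thms. 4.4 and 4.6

Pairs of type A are aligned by Lemma A.2. If a pair of type B or C were not aligned, Prop. B.1 would give the hypothesis of Prop. C.1, which shows that it is aligned. For $n=2$ that hypothesis is empty. So all pairs are aligned.

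By Lemma A.3, $\partial_ju_i=0$ near the vertex for all $i\ne j$. The element-wise reparametrisations do not affect this property, so it holds for $g^{-1}\circ f$ after a permutation. That map is analytic on the box $S$, so these derivatives vanish throughout $S$. Hence it is element-wise. ∎

### D.2 Proof of Corollary 4.5

Gamma and Pareto densities have nonzero slope at their lower endpoint. A Beta$(a,b)$ density has nonzero slope at $0$ if $b\ne1$, and at $1$ if $a\ne1$. A truncated Gaussian has nonzero slope at any endpoint other than the mean of the Gaussian.

Finally, suppose that a positive analytic density on a compact interval is even about both endpoints. Repeated reflection then extends it to a periodic analytic function on $\mathbb R$. ∎

### D.3 Proof of Prop. 5.2

Put $\rho=e^{\alpha_1(x)+\alpha_2(y)}$ and consider
$$U_xV_x+U_yV_y=0,\qquad U_xV_y-U_yV_x=\rho,\qquad U(x,0)=U_0(x),\qquad V(x,0)=0 .$$
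Choose $U_0$ odd and analytic, with $U_0'(0)>0$ and $\rho(x,0)/U_0'(x)$ not constant.

On $y=0$ the equations give $U_y=0$ and $V_y=\rho/U_0'$. There, their Jacobian determinant with respect to $(U_y,V_y)$ is $\rho\ne0$. The implicit function and Cauchy–Kovalevskaya theorems give a unique analytic solution near $0$.

Since $\alpha_1$ is even, $(-U(-x,y),V(-x,y))$ solves the same problem. Hence $U(0,y)=0$. Set $u_1=U$, $u_2=V$ and $u_i=\int_0^{s_i}e^{\alpha_i}$ for $i\ge3$. This map preserves the orthant near $0$ and satisfies (1) and (3), so $u\circ f^{-1}$ is the required coordinate system. The map $u$ is not element-wise, because $V_y(x,0)$ is not constant. ∎

### D.4 Proof of Prop. 5.3

It suffices to treat $n=2$ and append identity coordinates. We use a standing wave, as in [8], as a Poincaré generating function. Let $\psi=\frac1{10}\sin x\sin y$ and
$$T_\pm(x,y)=(x\pm\psi_y,\ y\mp\psi_x).$$
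These maps differ from the identity by contractions, so they are analytic diffeomorphisms of $\mathbb R^2$. They fix the vertices of $[0,\pi]^2$ and preserve the lines containing its sides, so they preserve the square. With $c=\psi_{xy}$ and $e=\psi_{xx}=\psi_{yy}$, their Jacobians are
$$J_\pm=\begin{pmatrix}1\pm c&\pm e\\ \mp e&1\mp c\end{pmatrix},\qquad\det J_+=\det J_-=1-c^2+e^2 .$$
Put
$$\Gamma=\begin{pmatrix}1&\gamma\\ \gamma&1\end{pmatrix},\qquad\gamma=\frac{2ce}{1-c^2-e^2}.$$
The off-diagonal entry of $J_\pm\Gamma J_\pm^\top$ is $-2ce+\gamma(1-c^2-e^2)=0$.

The metric $\Gamma^{-1}$ is analytic, positive definite and doubly periodic. An analytic metric has analytic isothermal coordinates, and by uniformisation the universal cover of a torus is conformally the plane. So there is an analytic diffeomorphism $\Phi$ of $\mathbb R^2$ with $J_\Phi^\top J_\Phi=\lambda\Gamma^{-1}$ for a positive function $\lambda$.

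Set $f_\pm=\Phi\circ T_\pm^{-1}$. At corresponding points, $J_{f_\pm}^\top J_{f_\pm}=\lambda(J_\pm\Gamma J_\pm^\top)^{-1}$ is diagonal, so both are IMA maps.

The transition map $f_+^{-1}\circ f_-=T_+\circ T_-^{-1}$ preserves the square and area, so the two models have the same law. Its Jacobian is $J_+J_-^{-1}=J_+^2/\det J_+$. This matrix has positive diagonal entries and off-diagonal entries $\pm2e/\det J_+$, which are nonzero inside the square. Hence the models are not equivalent. ∎
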